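# How Much Does Noise Hurt Zeroth-Order Hard-Thresholding?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-sparse minimizer in $\mathbb R^d$ from function values with adversarial errors of size at most $\Delta$. Let $m$ be the restricted strong convexity constant and $\kappa$ the restricted condition number. The existing guarantee for zeroth-order hard-thresholding leaves a squared error of order at least $\kappa^7kd\,\Delta/m$, and its variance-reduced versions require small $\Delta$. We give an algorithm that converges linearly for every $\Delta$ and reduces this term to $O(\min\{\sqrt{\kappa d},\kappa k\}\,\Delta/m)$, with or without variance reduction. We then show that the minimax squared error after $N$ queries is, up to logarithmic factors,

$$\frac{\Delta}{m}\min\Big\{\sqrt{\kappa d},\ \kappa k\sqrt{1+d/N}\Big\}.$$

This holds from $N\approx\kappa k$ up to budgets exponential in $k$. The lower bounds apply to all randomized algorithms, even for globally smooth and strongly convex objectives.

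## 1 Introduction

A sparsity constraint can make a high-dimensional problem solvable from far fewer observations than it has variables. We ask how much of this advantage survives when the observations are inaccurate function values. The problem is

$$\min_{x\in\mathbb R^d}\ \mathcal F(x)=\frac1n\sum_{i=1}^nf_i(x)\qquad\text{s.t. }\|x\|_0\le k. \tag{1}$$

When gradients are available, iterative hard-thresholding handles (1) under restricted strong convexity and smoothness (Jain et al., 2014). De Vazelhes et al. (2022) introduced the zeroth-order version SZOHT. Yuan et al. (2024) added variance reduction, and de Vazelhes et al. (2025) obtained function-value guarantees without system error. These works use exact values. ZORO (Cai et al., 2022) allows adversarial noise but assumes approximately sparse gradients.

Our starting point is the paper *Why variance reduction hurts noisy zeroth-order hard-thresholding?*, cited below as [Anon]. Its Theorem 1 extends SZOHT to bounded noise. Even with the best smoothing radius, the noise term in that bound has square of order at least $\kappa^7kd\,\Delta/m$ (Remark 1). Its analysis of variance reduction also needs an upper bound on $\Delta$, which decreases as more weight is put on historical gradients.

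Bounded noise is better understood without sparsity (Singer & Vondrák, 2015; Risteski & Li, 2016). For smooth strongly convex functions, Pasechnyuk-Vilensky et al. (2026) obtain the function-value error scale $\sqrt{\kappa d}\,\Delta$ and a matching lower bound in high dimension. Loginov et al. (2026) treat higher-order smoothness and history-dependent errors, including on the $\ell_1$ ball. The methods in these two papers use at least order $d$ queries, and their lower bounds do not give the dependence on $k$ in (1).

We prove three results.

- **An improved convergence theorem.** Under the hypotheses of [Anon], the noise term can be reduced from $\kappa^7kd\,\Delta/m$ to $\min\{\sqrt{\kappa d},\kappa k\}\Delta/m$. The output is $k$-sparse, $\Delta$ is unrestricted, and the noise term is the same for every variance reduction weight (Theorem 1, Corollary 1).
- **Optimality of this error.** No algorithm with fewer than $\frac1{16}(d/(1000\kappa k))^{k/10}$ queries improves it by more than a logarithmic factor (Theorem 2).
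- **The trade-off with the number of queries.** A second lower bound shows that the algorithm is also optimal, up to logarithms, for budgets below $d$ (Theorem 3, Corollary 2).

For $d\ge\kappa k^2$ there are three regimes, shown here without logarithmic factors.

| Number of queries | Minimax squared error |
|---|---|
| $\kappa k\lesssim N\le\kappa k^2$ | $\sqrt{\kappa d}\,\Delta/m$ |
| $\kappa k^2\le N\le d$ | $\kappa k\sqrt{d/N}\,\Delta/m$ |
| $N\ge d$, up to the limit above | $\kappa k\,\Delta/m$ |

## 2 Preliminaries

Throughout, $d\ge3$, $\ell=\ln d$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Zeroth-order estimator

Fix $q\in[d]$ and $\mu>0$, and put $s_2=\lceil d/q\rceil$. Split the coordinates into $s_2$ fixed groups of size at most $q$. Independently in each group, give the coordinates distinct labels from $[q]$ uniformly at random. Draw independent uniform signs $\epsilon_j$, and let $u_a$ be the sum of $\epsilon_je_j$ over the coordinates with label $a$. Writing $\tilde f$ for a noisy value, set

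$$\hat\nabla f(x)=\sum_{a=1}^q\frac{\tilde f(x+\mu u_a)-\tilde f(x-\mu u_a)}{2\mu}\,u_a. \tag{2}$$

The directions are $s_2$-sparse and their supports partition $[d]$. This is a finite-difference form of CountSketch (Charikar et al., 2002). We write $f_\mu(x)=\mathbb Ef(x+\mu u_1)$. For a vector $v$, $\|v\|_{(s_2)}$ is the Euclidean norm of its $s_2$ entries of largest magnitude.

### 2.2 Hard-thresholding operator

The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude and sets the rest to zero. Since $\mathcal H_k(y)$ is a nearest $k$-sparse vector to $y$,

$$\|\mathcal H_k(y)-x^*\|\le2\|y-x^*\|\qquad\text{whenever }\|x^*\|_0\le k. \tag{3}$$

### 2.3 Assumptions

**Assumption 1 (Noise bound).** A query $(i,x)$ returns $f_i(x)+\xi$ with $|\xi|\le\Delta$. The error may depend on the query and the whole history, including random choices already made. It cannot depend on future random choices.

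We call the noise *fixed* if it is a function $\xi(x)$ chosen before the run. This is the form written in [Anon].

**Assumption 2 ($(m,s)$-RSC).** Whenever $\|x-y\|_0\le s$,
$$D(y,x):=\mathcal F(y)-\mathcal F(x)-\langle\nabla\mathcal F(x),y-x\rangle\ge\tfrac m2\|y-x\|^2 .$$

**Assumption 3 ($(L,s')$-RSS).** Each $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ whenever $\|x-y\|_0\le s'$.

This is the definition of de Vazelhes et al. (2022) and inequality (7) of [Anon]. As in their proofs, we take $s'=\max\{s,s_2\}$. Put $\kappa=L/m$. Let $\bar\kappa=\kappa$ if every $f_i$ is convex, and $\bar\kappa=\kappa^2$ otherwise.

## 3 α-ZOMHT

### 3.1 Algorithm

The algorithm alternates mirror descent in $\ell_1$ geometry with hard-thresholding. This scheme is due to Juditsky et al. (2020), for unbiased stochastic gradients; see also Ilandarideva et al. (2022). Duchi et al. (2015) analyzed mirror descent with random sign perturbations. We use the composite step of Duchi et al. (2010) with a squared $\ell_1$ penalty, which absorbs both the adversarial bias and the lack of global convexity. As in [Anon], a weight $\alpha\in[0,1]$ interpolates between plain sampling and SVRG (Johnson & Zhang, 2013).

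For an epoch length $T$, define
$$\gamma=\frac m{200k},\qquad \eta=\frac{4\ell}{\gamma T},\qquad \omega(z)=4\ell\|z\|_{1+1/\ell}^2,$$
and let $V(z',z)=\omega(z')-\omega(z)-\langle\nabla\omega(z),z'-z\rangle$.

**Algorithm 1: Zeroth-Order Mirror Hard-Thresholding (α-ZOMHT).** Start from a $k$-sparse $x^0$ and put $\varphi^0=x^0$. For $r=1,2,\dots$:

1. If $\alpha>0$, let $\bar g$ be the average of $T$ estimates $\hat\nabla\mathcal F(\varphi^{r-1})$, each with fresh directions. Otherwise let $\bar g=0$.
2. Put $z_0=0$. For $t=0,\dots,T-1$, let $y_t=x^{r-1}+z_t$. Draw a uniform $i\in[n]$ and one fresh set of directions, used in both estimates below, and set
$$g_t=\hat\nabla f_i(y_t)-\alpha\big(\hat\nabla f_i(\varphi^{r-1})-\bar g\big),$$
$$z_{t+1}=\arg\min_z\big\{\eta\langle g_t,z\rangle+\eta\gamma\|z\|_1^2+V(z,z_t)\big\}.$$
3. Choose $\varphi^r$ uniformly from $y_0,\dots,y_{T-1}$, and put $x^r=\mathcal H_k(\varphi^r)$.

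An epoch uses $2qT$ queries if $\alpha=0$ and $(2n+4)qT$ otherwise. The inner points $y_t$ need not be $k$-sparse.

### 3.2 Error bounds of the gradient estimator

**Proposition 1.** *Let $f$ be $(L,s_2)$-RSS and be evaluated under Assumption 1. Conditionally on the past:*

*(a) $\mathbb E\hat\nabla f(x)=\nabla f_\mu(x)+b+b'$, where*
$$\|b\|_\infty\le2L\mu,\qquad\|b'\|_\infty\le\Delta/\mu,\qquad\|b'\|\le\sqrt q\,\Delta/\mu .$$

*(b) $\mathbb E\|\hat\nabla f(x)\|_\infty^2\le C\ell\big(\|\nabla f(x)\|_{(s_2)}^2+L^2\mu^2s_2\big)+2\Delta^2/\mu^2$.*

Part (a) compares the estimator with $\nabla f_\mu$ rather than $\nabla f$. Its coordinatewise bias then does not grow with $s_2$. The remaining smoothing error is paid once, in function value.

### 3.3 Convergence analysis

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1–3 hold with $s\ge2k+800(\kappa-1)k$. Let $x^*$ be any $k$-sparse vector, and put*
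$$\delta=\|\nabla\mathcal F(x^*)\|_\infty,\qquad\sigma^2=\frac1n\sum_i\|\nabla f_i(x^*)\|_\infty^2 .$$
*For all $\Delta\ge0$, $\mu>0$, $q\in[d]$, $\alpha\in[0,1]$ and $T\ge C_0\bar\kappa k\ell^2$,*

$$\mathbb E\|x^r-x^*\|^2\le\frac{8\kappa}{2^{r}}\|x^0-x^*\|^2+C\mathcal E+C\left[\kappa(s_2+\kappa k)\mu^2+\frac{\min\{k,q\}\Delta^2}{m^2\mu^2}\right], \tag{4}$$

*where the system error is*
$$\mathcal E=\frac k{m^2}\left[\delta^2+\frac{s_2\ell^2}{T}\big(\delta^2+(1-\alpha)^2\sigma^2\big)\right].$$

**Corollary 1 (Noise floor).** *Suppose also that $\Delta>0$, $d\ge\kappa k$ and $q\le q_*:=\lceil d/(\kappa k)\rceil$. Choose*
$$\mu^2=\frac\Delta m\sqrt{\frac{\min\{k,q\}}{\kappa(s_2+\kappa k)}} .$$
*Then the last term of (4) is at most*
$$C\frac\Delta m\min\Big\{\sqrt{\kappa d},\sqrt{\kappa kd/q}\Big\}. \tag{5}$$
*For $q=q_*$, smoothness is needed only at level $s$, and*
$$\mathbb E\|x^r-x^*\|^2\le\frac{8\kappa}{2^{r}}\|x^0-x^*\|^2+\frac{Ck\big(\delta^2+(1-\alpha)^2\sigma^2\big)}{m^2}+C\frac\Delta m\min\{\sqrt{\kappa d},\kappa k\}.$$

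**Remark 1 (Comparison).** In Theorem 1 of [Anon], the contraction parameter satisfies $1-\rho^2\le1/(9\kappa^2)$. That theorem therefore keeps at least $72\kappa^4k$ coordinates and requires $d\ge s\ge(144\kappa^4+1)k$. These conditions imply ours, because $\kappa^4\ge9(\kappa-1)$. With a common smoothness constant $L$, its smoothing and noise terms sum to at least
$$9\kappa^2\sqrt{sd}\,\Big(\mu+\frac{2\Delta}{L\mu}\Big).$$
For every $\mu$, the square of this is at least $c\kappa^7kd\,\Delta/m$. No $\sigma$ appears there because the proof uses the full objective at each step. This corresponds to $n=1$ here, where $\sigma=\delta$.

**Remark 2 (Variance reduction).** Corollaries 2 and 3 of [Anon] give sufficient conditions on $\Delta$ that become stricter as $\alpha$ grows. Algorithm 1 needs no such condition, and only $\mu$ is tuned to $\Delta$. Taking $\alpha=1$ removes the sampling error $\sigma^2$ and leaves the noise term unchanged. Historical gradients therefore need not lower noise tolerance by more than a constant factor in the guarantee.

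## 4 Lower bounds

Let $\kappa\ge2$, $\Delta>0$ and $R^2\ge\sqrt{\kappa d}\,\Delta/m$. Take $n=1$, and consider all $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient whose unconstrained minimizer satisfies $\|x^*\|_0\le k$ and $\|x^*\|\le R$. They satisfy Assumptions 2 and 3 at every level, with $\delta=\sigma=0$.

Let $\mathfrak R_N$ be the minimax value of $\mathbb E\|\hat x-x^*\|^2$ over this class, under Assumption 1, with $N\ge1$ queries. Algorithms may be randomized and adaptive, and neither their queries nor their output need be sparse. The lower bounds extend to every $n$ by taking identical components.

### 4.1 Large budgets

**Theorem 2.** *If $16N\le(d/(1000\kappa k))^{k/10}$, then*
$$\mathfrak R_N\ge c\,\frac\Delta m\min\left\{\sqrt{\frac{\kappa d}{\ln(Nd)}},\ \frac{\kappa k}{\ln(Nd)}\right\}.$$
*This holds even for fixed noise.*

The proof hides a random objective behind a common reference function, following Singer & Vondrák (2015) and Risteski & Li (2016). The new ingredient is an objective for which, at a typical query, hitting one support coordinate changes the value by only an $O(1/(\kappa k))$ fraction of the initial optimality gap.

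Some upper limit on $N$ is necessary, since exhaustive search over a fine net of sparse vectors attains error $O(\Delta/m)$.

### 4.2 Small budgets

**Theorem 3.** *If $N+\kappa k^2\le d/(10^4\ell)$, then*
$$\mathfrak R_N\ge\frac{c}{\ell^{3/2}}\,\frac\Delta m\,\kappa k\sqrt{\frac d{N+\kappa k^2}} .$$

Here a Gaussian term in the objective masks large perturbations, and the noise masks small ones. For the Gaussian part we use the divergence averaging of Arias-Castro et al. (2013). The noise is produced by a version of the median mechanism of Roth & Roughgarden (2010). Charging information to individual coordinates, and only to tests that fire, is an idea from differential privacy (Kaplan et al., 2021; Cohen & Lyu, 2023).

### 4.3 The optimal trade-off between noise and queries

**Corollary 2 (Minimax error).** *Put $r_0=\lceil\log_2(LR^2/\Delta)\rceil$ and $\Psi=\min\{\sqrt{\kappa d},\ \kappa k\sqrt{1+d/N}\}$. If*
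$$C\kappa k\ell^2r_0\le N\le\frac1{16}\Big(\frac d{1000\kappa k}\Big)^{k/10},$$
*then*
$$\frac{c}{\ln^{3/2}(Nd)}\,\frac\Delta m\Psi\ \le\ \mathfrak R_N\ \le\ C\ell\sqrt{r_0}\,\frac\Delta m\Psi .$$
*Algorithm 1 attains the upper bound.*

## 5 Conclusion

In the range of Corollary 2, the error caused by bounded noise is determined jointly in $d,k,\kappa,\Delta$ and $N$, up to logarithmic factors. A hard-thresholding method attains it, and adding variance reduction leaves its noise floor unchanged.

Theorem 3 uses history-dependent noise, and we do not know whether it holds for randomized algorithms under fixed noise. We make no optimality claim for the dependence on $n$, $\delta$ or $\sigma$. Our upper bounds concern Algorithm 1, not the original SZOHT iteration.

## References

- [Anon] Anonymous. Why variance reduction hurts noisy zeroth-order hard-thresholding? ICLR submission.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
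- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- H. Cai, D. McKenzie, W. Yin, Z. Zhang. Zeroth-order regularized optimization (ZORO). *SIAM J. Optim.*, 2022.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.
- W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: gradient error vs. expansivity. *NeurIPS*, 2022.
- W. de Vazelhes, X.-T. Yuan, B. Gu. Optimization over sparse support-preserving sets. arXiv:2506.08558, 2025.
- J. Duchi, S. Shalev-Shwartz, Y. Singer, A. Tewari. Composite objective mirror descent. *COLT*, 2010.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*, 2015.
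- S. Ilandarideva, Y. Bekri, A. Juditsky, V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882, 2022.
- P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.
- H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
- T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
- R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
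- D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, 2026 version.
- A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.
- Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- X. Yuan, W. de Vazelhes, B. Gu, H. Xiong. New insight of variance reduce in zero-order hard-thresholding. *ICLR*, 2024.

## A Notation and standard inequalities

For $B\subseteq[d]$, the vector $v_B$ agrees with $v$ on $B$ and is zero elsewhere. We write $\nabla_Bf=(\nabla f)_B$.

**(F1) Norm geometry** (Ball et al., 1994). With respect to $\|\cdot\|_p$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $1<p\le2$ and $(p-1)$-smooth for $p\ge2$.

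Since $\|v\|_1\le e\|v\|_{1+1/\ell}$ and $e^2<8$, we get $V(z',z)\ge\frac12\|z'-z\|_1^2$. Since $\|v\|_\infty\le\|v\|_{1+\ell}\le e\|v\|_\infty$, applying smoothness to successive partial sums shows that martingale differences $\zeta_t$ satisfy
$$\mathbb E\Big\|\sum_t\zeta_t\Big\|_\infty^2\le e^2\ell\sum_t\mathbb E\|\zeta_t\|_\infty^2 .$$

**(F2) Concentration on the cube** (Boucheron et al., 2013, Ch. 5). Let $\epsilon$ be a uniform sign vector, and let $\epsilon^{(j)}$ be $\epsilon$ with sign $j$ flipped. If $\sum_j(h(\epsilon)-h(\epsilon^{(j)}))^2\le v$ for every $\epsilon$, then $\mathbb P(|h-\mathbb Eh|>t)\le2e^{-t^2/(2v)}$.

**(F3) Chernoff and Bernstein** (ibid., Ch. 2). A sum $X$ of independent Bernoulli variables satisfies $\mathbb P(X\ge t)\le(e\,\mathbb EX/t)^t$ for $t\ge\mathbb EX$. A sum of independent variables bounded by $M$, with total variance $v$, lies within $C(\sqrt{vu}+Mu)$ of its mean with probability at least $1-2e^{-u}$.

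## B Proofs for α-ZOMHT

### B.1 Proof of Proposition 1

The estimator is its noise-free version plus $\sum_a\theta_au_a$, where $|\theta_a|\le\Delta/\mu$.

**(a)** Let $b'=\mathbb E\sum_a\theta_au_a$. The supports are disjoint, so $\|b'\|_\infty\le\Delta/\mu$. For a unit vector $v$, independence of the signs gives $\mathbb E\sum_a\langle u_a,v\rangle^2=1$. Hence
$$\langle b',v\rangle\le\frac\Delta\mu\,\mathbb E\sum_a|\langle u_a,v\rangle|\le\sqrt q\,\frac\Delta\mu .$$

Fix a coordinate $j$, and let $u'$ be the part of $u_1$ outside the group of $j$. The direction containing $j$ has the law of $u'+\epsilon_je_j$, with $\epsilon_j$ independent of $u'$. This law is symmetric, so coordinate $j$ of the noise-free estimator has mean
$$\mathbb E\,\frac{f(x+\mu u'+\mu e_j)-f(x+\mu u'-\mu e_j)}{2\mu}.$$
This is within $L\mu/2$ of $\mathbb E\,\partial_jf(x+\mu u')$. The difference $u_1-u'$ is zero or a signed coordinate vector, so the last expectation is within $L\mu$ of $\partial_jf_\mu(x)$.

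**(b)** Condition on the labels. Let $B$ be the support of one direction, and put $h(\epsilon)=f(x+\mu\epsilon_B)/\mu$. Flipping sign $j\in B$ changes $h$ by at most $2|\partial_jf(x+\mu\epsilon_B)|+2L\mu$. The squared changes sum to at most
$$8\|\nabla_Bf(x+\mu\epsilon_B)\|^2+8L^2\mu^2s_2\le16\|\nabla f(x)\|_{(s_2)}^2+24L^2\mu^2s_2=:v .$$
The noise-free coefficient of this direction is $(h(\epsilon)-h(-\epsilon))/2$. By (F2), its magnitude exceeds $t$ with probability at most $4e^{-t^2/(2v)}$. A union bound over the $q\le d$ directions and integration bound the expected largest squared coefficient by $C\ell v$. The noise adds at most $\Delta/\mu$ to each coefficient. ∎

### B.2 Proof of Theorem 1

Put $\tau=\gamma/8=m/(1600k)$ and $\bar L=m\bar\kappa$. The first lemma is the transfer principle of Oliveira (2013), applied to Hessians.

**Lemma 1.** *For all $x,y\in\mathbb R^d$, $D(y,x)\ge\frac m2\|y-x\|^2-\tau\|y-x\|_1^2$.*

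*Proof.* Mollification preserves Assumptions 2 and 3, so we may assume $\mathcal F\in C^2$. At any point, $A=\nabla^2\mathcal F-mI$ has diagonal entries at most $L-m$, and its quadratic form is nonnegative on $s$-sparse vectors.

For $v\ne0$, let $Z$ equal $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. The average $\bar Z$ of $s$ independent copies is $s$-sparse, and $\mathbb EZ=v$. Therefore
$$0\le\mathbb E\,\bar Z^\top A\bar Z\le\Big(1-\frac1s\Big)v^\top Av+\frac{L-m}s\|v\|_1^2 .$$
Thus $v^\top Av\ge-\frac{L-m}{s-1}\|v\|_1^2\ge-2\tau\|v\|_1^2$. Integrate along the segment from $x$ to $y$. ∎

Define the potential $Q(x)=D(x,x^*)+2\tau\|x-x^*\|_1^2$. By Lemma 1,
$$Q(x)\ge\tfrac m2\|x-x^*\|^2+\tau\|x-x^*\|_1^2. \tag{6}$$

**Lemma 2.** *For all $x$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|_{(s_2)}^2\le C\bar LQ(x)$.*

*Proof.* Sort the entries of $v=x-x^*$ by decreasing magnitude and split them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt s$. Applying RSS one block at a time gives
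$$\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L^2\big(\|v\|^2+\|v\|_1^2/s\big)\le C(L^2/m)Q(x),$$
by (6) and $s\ge k$. This proves the general case.

If $f_i$ is convex, then $h_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$ is nonnegative. For $|B|\le s_2$, RSS gives
$$0\le h_i\big(x-\nabla_Bh_i(x)/L\big)\le h_i(x)-\|\nabla_Bh_i(x)\|^2/(2L).$$
Maximizing over $B$ and averaging over $i$ yields the bound $2LD(x,x^*)\le2LQ(x)$. ∎

Now condition on the start of epoch $r$. Write $\varphi=\varphi^{r-1}$, $z^*=x^*-x^{r-1}$ and $v_t=y_t-x^*=z_t-z^*$.

**Step 1: the mirror descent inequality.** Optimality of $z_{t+1}$ gives
$$\eta\langle g_t,z_{t+1}-z^*\rangle+\eta\gamma\big(\|z_{t+1}\|_1^2-\|z^*\|_1^2\big)\le V(z^*,z_t)-V(z^*,z_{t+1})-V(z_{t+1},z_t).$$
By (F1), $\eta\langle g_t,z_t-z_{t+1}\rangle\le\frac{\eta^2}2\|g_t\|_\infty^2+V(z_{t+1},z_t)$. Add these inequalities and sum over $t$. Using
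$$z_0=0,\qquad V(z^*,0)\le\eta\gamma T\|z^*\|_1^2,\qquad\|z_t\|_1^2\ge\tfrac12\|v_t\|_1^2-\|z^*\|_1^2,$$
we obtain
$$\frac1T\sum_{t<T}\Big[\langle g_t,v_t\rangle+4\tau\|v_t\|_1^2\Big]\le3\gamma\|z^*\|_1^2+\frac\eta{2T}\sum_{t<T}\|g_t\|_\infty^2. \tag{7}$$
The vector $z^*$ is $2k$-sparse. By (3) and (6),
$$3\gamma\|z^*\|_1^2\le24\gamma k\|\varphi-x^*\|^2\le0.24\,Q(\varphi). \tag{8}$$

**Step 2: the mean of $g_t$.** The function $\mathcal F$ is convex along each coordinate. Jensen's inequality, applied one sign at a time, gives $\mathcal F_\mu\ge\mathcal F$. RSS gives $\mathcal F_\mu\le\mathcal F+L\mu^2s_2/2$. Lemma 1 holds for $\mathcal F_\mu$ by averaging. Consequently
$$\begin{aligned}
\langle\nabla\mathcal F_\mu(y_t),v_t\rangle
&\ge\mathcal F(y_t)-\mathcal F(x^*)-\tfrac12L\mu^2s_2+\tfrac m2\|v_t\|^2-\tau\|v_t\|_1^2\\
&\ge Q(y_t)+\tfrac m2\|v_t\|^2-3\tau\|v_t\|_1^2-\delta\|v_t\|_1-\tfrac12L\mu^2s_2 .
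\end{aligned}$$

Subtract from each of the $T$ estimates in $\bar g$ its mean given the past, and let $\zeta$ be the average of these martingale differences. Put $\zeta=0$ if $\alpha=0$. Let $\mathbb E_t$ condition on everything before inner step $t$. Proposition 1(a), applied to the three terms of $g_t$, gives
$$\mathbb E_tg_t=\nabla\mathcal F_\mu(y_t)+b_t+b_t'+\alpha\zeta,$$
with $\|b_t\|_\infty\le6L\mu$, $\|b_t'\|_\infty\le3\Delta/\mu$ and $\|b_t'\|\le3\sqrt q\Delta/\mu$.

Young's inequality gives
$$(\delta+6L\mu+\|\zeta\|_\infty)\|v_t\|_1\le\tfrac\tau2\|v_t\|_1^2+\frac{Ck}m\big(\delta^2+L^2\mu^2+\|\zeta\|_\infty^2\big).$$
Using the better of the two bounds on $b_t'$, it also gives
$$|\langle b_t',v_t\rangle|\le\tfrac\tau2\|v_t\|_1^2+\tfrac m2\|v_t\|^2+\frac{C\min\{k,q\}\Delta^2}{m\mu^2}.$$
Combining the last four displays,
$$\mathbb E_t\langle g_t,v_t\rangle+4\tau\|v_t\|_1^2\ge Q(y_t)-\frac{Ck}m\|\zeta\|_\infty^2-C\,\Xi, \tag{9}$$
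where
$$\Xi=\frac{k\delta^2}m+L(s_2+\kappa k)\mu^2+\frac{\min\{k,q\}\Delta^2}{m\mu^2}.$$

**Step 3: second moments.** Put $W=s_2\big(\delta^2+(1-\alpha)^2\sigma^2+L^2\mu^2\big)+\Delta^2/\mu^2$. By Proposition 1(b), Lemma 2 and Jensen's inequality, each estimate in $\bar g$ has expected squared $\ell_\infty$ norm at most $C\ell(\bar LQ(\varphi)+W)$. The same bound holds for $\bar g$, and (F1) gives
$$\mathbb E\|\zeta\|_\infty^2\le\frac{C\ell^2}T\big(\bar LQ(\varphi)+W\big).$$

Because the directions are shared, $\hat\nabla f_i(y_t)-\alpha\hat\nabla f_i(\varphi)$ is the estimator (2) at $0$ for the function $w\mapsto f_i(y_t+w)-\alpha f_i(\varphi+w)$. This function is $(2L,s_2)$-RSS and is evaluated with error at most $2\Delta$. Its gradient at $0$ is
$$[\nabla f_i(y_t)-\nabla f_i(x^*)]-\alpha[\nabla f_i(\varphi)-\nabla f_i(x^*)]+(1-\alpha)\nabla f_i(x^*).$$
Proposition 1(b) and Lemma 2 therefore give
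$$\mathbb E\|g_t\|_\infty^2\le C\ell\big(\bar L\,\mathbb EQ(y_t)+\bar LQ(\varphi)+W\big).$$

**Step 4: contraction.** Let $\beta=k\ell^2/(mT)$, so that $\eta\ell=800\beta$ and $\beta\bar L\le1/C_0$. Let $Q^+=\frac1T\sum_{t<T}\mathbb EQ(y_t)=\mathbb EQ(\varphi^r)$. Inequalities (7)–(9) and Step 3 give
$$Q^+\le0.24\,Q(\varphi)+\frac C{C_0}\big(Q^++Q(\varphi)\big)+C(\Xi+\beta W),$$
where $C$ does not depend on $C_0$. Choose $C_0\ge\max\{1,8C\}$. Then
$$Q^+\le\tfrac12Q(\varphi)+C(\Xi+\beta W).$$

Since $x^0-x^*$ is $2k$-sparse, $Q(x^0)\le(L/2+4k\tau)\|x^0-x^*\|^2\le L\|x^0-x^*\|^2$. Also $\|x^r-x^*\|^2\le8Q(\varphi^r)/m$ by (3) and (6). Iterating gives
$$\mathbb E\|x^r-x^*\|^2\le8\kappa2^{-r}\|x^0-x^*\|^2+C(\Xi+\beta W)/m .$$
Finally, $\beta\le1/L$ implies $\beta(s_2L^2\mu^2+\Delta^2/\mu^2)\le\Xi$. This is (4). ∎

### B.3 Proof of Corollary 1

With the stated $\mu$, the bracket in (4) equals $2(\Delta/m)\sqrt{\kappa(s_2+\kappa k)\min\{k,q\}}$. Since $q\le2d/(\kappa k)$, we have $s_2+\kappa k\le4d/q$, which gives (5). For $q=q_*$, we have $d/q\le\kappa k$, so $s_2\le\lceil\kappa k\rceil\le s$ and $s_2\ell^2/T\le C$. ∎

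## C Proofs of the lower bounds

It suffices to construct instances with any strong convexity constant $m_0$, smoothness $\kappa m_0$ and noise level $\Delta_0$. Multiplying values by $\Delta/\Delta_0$ and rescaling space then gives the parameters $(m,L,\Delta)$ and preserves $m_0\|\hat x-x^*\|^2/\Delta_0$. The radius condition holds if
$$m_0\|x^*\|^2/\Delta_0\le\sqrt{\kappa d}. \tag{10}$$

### C.1 Proof of Theorem 2

The hypothesis implies $d>1000\kappa k$. Take $k$ disjoint blocks of $B=\lfloor d/k\rfloor$ coordinates. Form $S$ by choosing one coordinate uniformly and independently from each block, and let $w$ be its indicator vector. Put
$$K=\kappa-1\ge1,\qquad\rho_t=2-t/K,\qquad h(z,\rho)=\sqrt{\rho^2+z^2}-\rho,$$
and define
$$J_w(x,t)=-\frac{kt}2+\sum_{j=1}^dh(x_j-tw_j,\rho_t),\qquad
\mathcal F_w(x)=\frac{\|x\|^2}{2K}+\min_{0\le t\le K}J_w(x,t).$$

**Lemma 3.** *$\mathcal F_w$ is $1/K$-strongly convex and $\kappa/K$-smooth. Its minimizer is $aw$, where $a\in[K/4,K]$ does not depend on $w$.*

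*Proof.* The function $J_w$ is jointly convex, so $\min_tJ_w$ is convex. Since $\rho_t\ge1$, the function $\frac12\|x\|^2-J_w(x,t)$ is convex in $x$, and so is its maximum over $t$. Hence $\min_tJ_w$ is differentiable and $1$-smooth.

Let $(x^*,t)$ be a joint minimizer. For fixed $t$ the problem is separable. Thus $x^*=aw$ with $0\le a\le t$ and
$$\theta:=\frac aK=\frac{t-a}{\sqrt{\rho_t^2+(t-a)^2}} .$$
By symmetry, $a$ does not depend on $w$. If $t<K$, then
$$0\le\frac{\partial_tJ_w(x^*,t)}k=-\frac12+\theta+\frac{1-\sqrt{1-\theta^2}}K\le-\frac12+\theta+\theta^2,$$
so $\theta\ge1/4$. If $t=K$ and $\theta<1/4$, then $\rho_t=1$ and $t-a>3/4$. This gives $\theta>3/5$, a contradiction. ∎

**Lemma 4.** *Let $\lambda=\ln(Nd)$ and $\Delta_0=C(k\sqrt{\lambda K/d}+\lambda)$, with $C\ge1$ large enough. There is a function $F_0$, not depending on $w$, such that for every $x$,*
$$\mathbb P_w\big(|\mathcal F_w(x)-F_0(x)|>\Delta_0\big)\le\frac1{8N}.$$

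*Proof.* Fix $x$ and write $J_w(x,t)=\Gamma(t)-kt/2+Y(t)$, where
$$\Gamma(t)=\sum_jh(x_j,\rho_t),\qquad Y(t)=\sum_{j\in S}\big[h(x_j-t,\rho_t)-h(x_j,\rho_t)\big].$$
Let $A=\sum_j\min\{1,x_j^2\}$. For $\rho\in[1,2]$,
$$-\partial_\rho h(z,\rho)\ge1-(1+z^2/4)^{-1/2}\ge\tfrac1{10}\min\{1,z^2\}.$$
Hence $\Gamma(t)-\Gamma(0)\ge tA/(10K)$. Each summand of $Y(t)$ is at least $-t$.

If $A\ge15kK$, the minimum over $t$ is therefore attained at $0$. Then $\mathcal F_w(x)$ does not depend on $w$, and we let $F_0(x)$ be this value.

Suppose $A<15kK$. The number of $j\in S$ with $|x_j|>1$ has mean at most $A/B\le30k^2K/d$. By (F3), it is at least $k/10$ with probability at most
$$(300ekK/d)^{k/10}\le\frac1{16N}.$$
A summand of $Y(t)$ with $|x_j|\le1$ is at least $t-1-\sqrt5\ge t-4$. Outside this exceptional event, we thus have
$$J_w(x,t)-J_w(x,0)\ge0.3kt-4k,$$
and the minimum is attained in $I=[0,\min\{K,14\}]$.

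For $t\in I$, each summand of $Y(t)$ differs from the constant $h(t,\rho_t)$ by at most $2\min\{t,|x_j|\}\le28\min\{1,|x_j|\}$. The summands are independent, with total variance at most $CA/B\le Ck^2K/d$. Moreover, $Y$ is $2k$-Lipschitz in $t$. Bernstein's inequality on a grid of at most $15k$ points with spacing at most $1/k$ gives
$$\sup_{t\in I}|Y(t)-\mathbb EY(t)|\le\Delta_0,$$
except with probability $1/(16N)$. Take $F_0(x)=\|x\|^2/(2K)+\min_{t\in I}\mathbb E_wJ_w(x,t)$. ∎

Let the oracle return $F_0(x)$ when this is within $\Delta_0$ of $\mathcal F_w(x)$, and $\mathcal F_w(x)$ otherwise. This noise is fixed.

Fix the algorithm's random seed and run it against $F_0$. Its queries and its output $\hat x$ do not depend on $w$. By Lemma 4, the actual run is identical with probability at least $7/8$.

Within each block, at most one vector $ae_j$ is at distance less than $a/\sqrt2$ from the restriction of $\hat x$. It is the correct vector with probability at most $1/B$. By Markov's inequality, this happens in at least half of the blocks with probability at most $2/B\le1/8$. So with probability at least $3/4$, the actual squared error is at least $ka^2/4\ge kK^2/64$.

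Averaging over $w$ and the seed, with $m_0=1/K$, some $w$ satisfies
$$\frac{m_0\,\mathbb E\|\hat x-x^*\|^2}{\Delta_0}\ge\frac{c\,kK}{k\sqrt{\lambda K/d}+\lambda}\ge c\min\Big\{\sqrt{\kappa d/\lambda},\ \kappa k/\lambda\Big\}.$$
Condition (10) holds because $m_0\|x^*\|^2\le kK$ and $\Delta_0\ge k\sqrt{K/d}$. ∎

### C.2 Proof of Theorem 3

**The objective.** In this subsection, put
$$K=\frac{\kappa-1}{123},\qquad E=\kappa k,\qquad\nu^2=\frac{10^4\ell(N+\kappa k^2)}d\le1 .$$
Let $h(t)=\sqrt{1+t^2}-1$, and define
$$\Sigma(x)=\sum_jh(x_j),\qquad z(x)=\big(h'(x_j/\nu)\big)_{j\le d},\qquad\psi(x)=x-\nu z(x).$$
Let $w$ be the indicator of a $k$-set $S$, and let $g\in\mathbb R^d$. Put $G_0=2\Sigma-5E$ and
$$G(x)=\tfrac14\Sigma(x)+\langle g-w,\psi(x)\rangle-\nu\langle w,z(x)\rangle. \tag{11}$$
With the $1$-Lipschitz function $\Theta(u)=\max_{0\le\theta\le1}\{\theta u-E\theta^2/2\}$, set
$$\mathcal F_{w,g}(x)=\frac{\|x\|^2}{2K}+G_0(x)+\Theta\big(G(x)-G_0(x)\big). \tag{12}$$

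We have $h'(t)^2\le2h(t)$ and $|h'(t/\nu)|\le|h'(t)|/\nu$. Hence
$$\|z(x)\|_\infty\le1,\qquad\|z(x)\|^2\le24E/\nu^2\quad\text{if }\Sigma(x)\le12E. \tag{13}$$

**Lemma 5.** *Suppose $\|g\|_\infty\le\nu/6$. Then $\mathcal F_{w,g}$ is $1/K$-strongly convex and $\kappa/K$-smooth. Its minimizer has support $S$, with nonzero entries in $[K/2,K]$. The last term of (12) vanishes when $\Sigma(x)\ge12E$.*

*Proof.* Write $G(x)=\sum_j\phi_j(x_j)-\langle w,x\rangle$, where
$$\phi_j(t)=\tfrac14h(t)+g_j\big(t-\nu h'(t/\nu)\big).$$
Then $\phi_j(0)=\phi_j'(0)=0$. Since $|h'''|\le\frac32h''$ and $h''(t/\nu)\le h''(t)$, we have $0\le\phi_j''\le h''/2$. Thus $G$ is convex, $0\le\phi_j\le h/2$, and $\phi_j'$ lies between $0$ and $h'/2$.

Using $|t|\le h(t)+1$, we get $G\le\frac32\Sigma+k$, so $G-G_0\le6E-\Sigma/2$. Since $\Theta(u)=0$ for $u\le0$, this proves the last claim.

The function
$$G_0+\Theta(G-G_0)=\max_{0\le\theta\le1}\big\{(1-\theta)G_0+\theta G-E\theta^2/2\big\}$$
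is convex, and its gradient is locally Lipschitz. Where $\Sigma\le12E$,
$$\|\nabla G-\nabla G_0\|\le2\sqrt{2\Sigma}+\sqrt k\le11\sqrt E .$$
Both $G$ and $G_0$ are $2$-smooth, $\Theta'\in[0,1]$, and $\Theta'$ is $1/E$-Lipschitz. The Hessian of the displayed maximum is therefore at most $(2+121)I$ almost everywhere. So $\mathcal F_{w,g}$ has smoothness $123+1/K=\kappa/K$.

Let $x^*$ minimize the separable function $G+\|x\|^2/(2K)$. It vanishes off $S$, and $x_j^*/K=1-\phi_j'(x_j^*)\in[1/2,1]$ on $S$. At this point $G-G_0\ge5E-3kK\ge2E$. Hence $\Theta'=1$ there, and $\nabla\mathcal F_{w,g}(x^*)=0$. ∎

**An ideal oracle.** Draw $g\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=\nu^2/(144\ell)$. Then $\|g\|_\infty\le\nu/6$ except with probability $2/d$. The following procedure is defined for every $g$ and every $w\in\{0,1\}^d$.

The oracle keeps a set $\mathcal V$ across queries, initially all indicators of $k$-sets. If $\Sigma(x)\ge12E$, it returns $\|x\|^2/(2K)+G_0(x)$. Otherwise it computes $\langle g-w,\psi(x)\rangle$ exactly and finds a substitute $M$ for $\langle w,z\rangle$, where $z=z(x)$. With $\pi(u)=e^u/(1+e^u)$, it proceeds as follows.

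1. If $\mathcal V$ is empty, put $M=0$ and stop. Otherwise let $M$ be the lower median of the numbers $\langle w',z\rangle$, $w'\in\mathcal V$.
2. For $\epsilon=1$ and then $\epsilon=-1$, run a test that *fires* with probability $\pi\big(\epsilon(\langle w,z\rangle-M)-2\ell\big)$, using a fresh coin. As soon as one fires, delete from $\mathcal V$ every $w'$ with $\epsilon(\langle w',z\rangle-M)\le0$ and return to step 1.
3. If neither test fires, stop.

The answer is (12), computed with $M$ in place of $\langle w,z\rangle$ in (11).

Each firing removes at least half of $\mathcal V$. So every run has at most $1+k\log_2d\le3k\ell$ firings and at most $2(N+3k\ell)\le d$ tests.

**Accuracy.** Say that a test *errs* if it fires although $\epsilon(\langle w,z\rangle-M)\le0$, or fails to fire although $\epsilon(\langle w,z\rangle-M)\ge4\ell$. Each test errs with conditional probability at most $d^{-2}$. Thus no test errs with probability at least $1-1/d$.

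If $\|w\|_0=k$ and no test errs, then $w$ stays in $\mathcal V$ and every final $M$ is within $4\ell$ of $\langle w,z\rangle$. If also $\|g\|_\infty\le\nu/6$, all answers are within
$$\Delta_0=4\ell\nu$$
of $\mathcal F_{w,g}$.

**Information.** Let the transcript consist of the algorithm's seed, the values $\langle g-w,\psi(x)\rangle$ and all test outcomes. It determines all queries, answers and the output. Let $P_w$ be its law.

**Lemma 6.** *For every $w\in\{0,1\}^d$, $\ \sum_{j:\,w_j=0}\mathrm{KL}(P_w\,\|\,P_{w+e_j})\le d/100$.*

*Proof.* We use the chain rule. Which measurement or test comes next is the same function of the transcript under every $w$.

By Gram–Schmidt, each Gaussian measurement either is determined by the earlier ones or is equivalent to observing $\langle g-w,a\rangle$ for a unit vector $a$ orthogonal to the earlier measurement vectors. The tests depend on $g$ only through the earlier transcript. The conditional law of this observation is therefore $\mathcal N(-\langle w,a\rangle,\varsigma^2)$. Its divergence for coordinate $j$ is $a_j^2/(2\varsigma^2)$. Summed over $j$ and all queries, these terms contribute at most $N/(2\varsigma^2)=72\ell N/\nu^2$.

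Consider a test that fires with probability $\pi(u)$ under $w$. Under $w+e_j$, its argument moves by $\pm z_j$. Put $\Lambda(u)=\ln(1+e^u)$. For $|t|\le1$, the divergence of $\mathrm{Ber}(\pi(u))$ from $\mathrm{Ber}(\pi(u+t))$ is
$$\Lambda(u+t)-\Lambda(u)-t\Lambda'(u)\le\tfrac12t^2\pi(u+1)\le\tfrac e2t^2\pi(u),$$
because $\Lambda''\le\pi$. By (13), the sum over $j$ is at most $12eE\,\pi(u)/\nu^2$.

Under $P_w$, the expected sum of $\pi(u)$ over all tests equals the expected number of firings, which is at most $3k\ell$. The total divergence is thus at most
$$\frac{72\ell N+36e\,\ell\kappa k^2}{\nu^2}\le\frac d{100}.\qquad∎$$

**Completing the proof.** Generate a uniform $k$-set as $S=S^-\cup\{j\}$, where $S^-$ is a uniform $(k-1)$-set and $j$ is uniform outside it. Let $\hat S$ be the $k$ coordinates kept by $\mathcal H_k(\hat x)$.

If the ideal oracle is run with the indicator of $S^-$, the output is independent of $j$ given $S^-$. Then $j\in\hat S$ with probability at most $2k/d$. By Lemma 6, the divergence caused by adding $j$ is at most $1/50$ on average. Pinsker's and Jensen's inequalities show that, in the run with $S$,
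$$\frac{\mathbb E|\hat S\cap S|}k=\mathbb P(j\in\hat S)\le\frac{2k}d+\frac1{10}\le\frac18 .$$
Hence $|\hat S\cap S|<k/2$ with probability at least $3/4$.

For $\|g\|_\infty\le\nu/6$, define a valid oracle by following the ideal one until its first answer with error above $\Delta_0$, and giving exact values from that query on. With probability at least $3/4-3/d\ge1/2$, the bound on $g$ holds, the two runs agree, and $|\hat S\cap S|<k/2$. On this event, (3) and Lemma 5 give
$$\|\hat x-x^*\|^2\ge\frac14\|\mathcal H_k(\hat x)-x^*\|^2\ge\frac{kK^2}{32}.$$
By averaging, with $m_0=1/K$, some admissible pair $(w,g)$ satisfies
$$\frac{m_0\,\mathbb E\|\hat x-x^*\|^2}{\Delta_0}\ge\frac{c\,\kappa k}{\ell\nu}\ge\frac{c\,\kappa k}{\ell^{3/2}}\sqrt{\frac d{N+\kappa k^2}} .$$
Condition (10) holds because $m_0\|x^*\|^2\le\kappa k$ and $\Delta_0\ge k\sqrt{\kappa/d}$. ∎

### C.3 Proof of Corollary 2

For the upper bound, run Algorithm 1 from $x^0=0$ for $r_0$ epochs, with $\mu$ as in Corollary 1 and
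$$\alpha=0,\qquad T=\lceil C_0\kappa k\ell^2\rceil,\qquad q=\min\big\{q_*,\lfloor N/(2r_0T)\rfloor\big\}\ge1 .$$
This uses at most $N$ queries. Here $\bar\kappa=\kappa$ and $\mathcal E=0$, and the first term of (4) is at most $8\Delta/m$. Since $d/q\le\kappa k(1+Cr_0\ell^2d/N)$, the claim follows from (5).

For the lower bound, first suppose $N+\kappa k^2\le d/(10^4\ell)$. Then $\kappa k\sqrt{d/(N+\kappa k^2)}\ge\Psi/2$, and Theorem 3 applies. Otherwise $d\le C\ell N$ or $d\le C\ell\kappa k^2$. In either case $\Psi\le C\sqrt\ell\min\{\sqrt{\kappa d},\kappa k\}$, and Theorem 2 gives the claim. ∎
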